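\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{hyperref}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\renewcommand{\epsilon}{\varepsilon}

\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}

\title{One Cosine Suffices for the Logarithmic Last-Iterate Lower Bound\\of the Stochastic Subgradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Beretta, Cesari, and Colomboni: with stepsizes $\gamma/\sqrt t$, the $n$-th iterate of the stochastic subgradient method on the real line can have expected error of order $(\log n)/\sqrt n$.
We obtain their constant for every $n\ge2$, using the Lipschitz continuity of the cosine in place of the sharp Khintchine inequality.
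\end{abstract}

\section{Introduction}

The stochastic subgradient method minimizes a convex function by repeatedly stepping against a noisy subgradient.
When the number of steps is not known beforehand, the usual stepsizes are $\eta_t=\gamma/\sqrt t$.
If a minimizer exists and the subgradient estimates are unbiased with bounded second moments, conditionally on the past, this schedule guarantees expected error $O\bigl((\log n)/\sqrt n\bigr)$ at the $n$-th iterate~\cite{Orabona2020}.
Beretta, Cesari, and Colomboni~\cite[Theorem~2]{BCC2026} matched this guarantee on the real line: for each $n\ge2$, they built an instance with i.i.d.\ two-point noise and stochastic subgradients bounded by $b$ on which
\[
    \E\left[f(X_n)-\min_{x\in\R}f(x)\right]
\ge
    \frac{\gamma b^2}{24}\cdot\frac{\log n}{\sqrt n}.
\]
No such instance exists for the constant stepsize $\gamma/\sqrt n$ once $n$ is large~\cite[Theorem~2]{BCCP2026}.

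This note gives a simpler proof of the same statement.
From~\cite{BCC2026} we keep the objective $\epsilon\abs{x}$, the Rademacher noise, and the splitting of $X_n$ into accumulated noise and accumulated subgradients.
The argument there tunes $\epsilon$ and the noise level to the first absolute moment of a Rademacher sum, and then estimates that moment from both sides.
Its constant $1/24$ is derived from Szarek's theorem on the optimal constant in the Khintchine inequality~\cite{Szarek1976} (see~\cite{Haagerup1981,LO1994,TT2026} for later proofs).
We use no form of the Khintchine inequality, and our parameters are explicit.
The noise is separated from the subgradients by
\begin{equation}\label{eq:cos}
    \abs{z+d}\ge\cos d-\cos z
    \qquad\text{for all $z,d\in\R$},
\end{equation}
which holds because the cosine is even and $1$-Lipschitz.
Unlike the absolute value, the cosine of a Rademacher sum has an expectation that factorizes, so only elementary calculus remains.

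We point out two further precedents.
Ou and Wang~\cite[Theorem~3.10 and Remark~3.12]{OW2026} had earlier used a slope of order $\sqrt{(\log n)/n}$, together with second and fourth moments, to prove a logarithmic lower bound for the \emph{average} iterate at large horizons.
Also, products of cosines are a standard tool for Rademacher sums: they underlie Haagerup's work~\cite{Haagerup1981}, and the Gaussian bound on them used below appears, for example, in~\cite[Section~4.1.2]{KK2020}.
Our contribution is the observation that, through~\eqref{eq:cos}, this bound at a single frequency gives the whole theorem.

\section{The lower bound on the real line}\label{sec:lower}

Throughout, $\gamma>0$ is fixed and $\log$ is the natural logarithm.
An instance consists of a convex function $f\colon\R\to\R$, a Borel map $g$ with $g(x)\in\partial f(x)$ for all $x$, and centered i.i.d.\ random variables $(W_t)_{t\ge1}$.
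On such an instance, the stochastic subgradient method produces
\begin{equation}\label{eq:update}
    X_1=0,
\qquad
    X_{t+1}=X_t-\frac{\gamma}{\sqrt t}\bigl(g(X_t)+W_t\bigr).
\end{equation}
We write $\xi_1,\xi_2,\dots$ for independent Rademacher variables, that is, independent uniform signs.

The following lemma says that a small perturbation cannot cancel a Rademacher sum, however it depends on the signs.

\begin{lemma}\label{lem:cos}
Let $Z\coloneqq\sum_{t=1}^m a_t\xi_t$, where $a_1,\dots,a_m\in[0,\pi/2)$ and $\sum_{t=1}^m a_t^2\ge1$.
Then every random variable $D$ with $\abs{D}\le1/2$ satisfies
\[
    \E\bigl[\abs{Z+D}\bigr]\ge\frac78-e^{-1/2}.
\]
\end{lemma}

\begin{proof}
On $[0,\pi/2)$ we have $(\log\cos x)'=-\tan x\le-x$, and hence $0<\cos x\le e^{-x^2/2}$.
By independence,
\[
    \E[\cos Z]
=
    \operatorname{Re}\prod_{t=1}^m\E\bigl[e^{ia_t\xi_t}\bigr]
=
    \prod_{t=1}^m\cos a_t
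\le
    \prod_{t=1}^m e^{-a_t^2/2}
\le
    e^{-1/2}.
\]
Since $\cos D\ge1-D^2/2\ge7/8$, inequality~\eqref{eq:cos} gives $\abs{Z+D}\ge7/8-\cos Z$.
Now take expectations.
\end{proof}

The lower bound follows by letting $Z$ collect the noise and $D$ the subgradients.

\begin{theorem}[Beretta, Cesari, and Colomboni~\cite{BCC2026}]\label{thm:lower}
Given $b>0$ and an integer $n\ge2$, there is an instance $(f,g,(W_t)_{t\ge1})$ with the following properties:
\begin{enumerate}
    \item the only minimizer of $f$ is $0$;
    \item $f$ is $(b/2)$-Lipschitz;
    \item $W_t=\sigma\xi_t$ for all $t$, with a constant $\sigma\in(0,b]$;
    \item along~\eqref{eq:update} we have $\abs{g(X_t)+W_t}\le b$ for all $t\ge1$, and
    \[
        \E\left[f(X_n)-\min_{x\in\R}f(x)\right]
    \ge
        \frac{\gamma b^2}{24}\cdot\frac{\log n}{\sqrt n}.
    \]
\end{enumerate}
\end{theorem}

\begin{proof}
With the convention $\operatorname{sign}(0)=0$, take
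\[
    \epsilon\coloneqq\frac b5\sqrt{\frac{\log n}{n}},
\qquad
    f(x)\coloneqq\epsilon\abs{x},
\qquad
    g(x)\coloneqq\epsilon\operatorname{sign}(x),
\qquad
    W_t\coloneqq\frac{4b}{5}\,\xi_t.
\]
Since $0<\epsilon\le b/5$, the first three properties hold, and $\abs{g(X_t)+W_t}\le b$ for all $t$.

Put $r\coloneqq\frac45\gamma b\sqrt{\log n}$.
Summing~\eqref{eq:update} gives $X_n=-r(Z+D)$, where
\[
    Z\coloneqq\sum_{t=1}^{n-1}\frac{\xi_t}{\sqrt{t\log n}},
\qquad
    D\coloneqq\frac{\gamma}{r}\sum_{t=1}^{n-1}\frac{g(X_t)}{\sqrt t}
    =\frac{1}{4\sqrt n}\sum_{t=1}^{n-1}\frac{\operatorname{sign}(X_t)}{\sqrt t}.
\]
The coefficients of $Z$ are at most $1/\sqrt{\log2}<\sqrt2<\pi/2$.
Their squares add up to at least $1$ because $\sum_{t<n}1/t\ge\log n$, and $\abs{D}\le1/2$ because $\sum_{t<n}1/\sqrt t\le2\sqrt n$.
Lemma~\ref{lem:cos} therefore yields
\[
    \E\left[f(X_n)-\min_{x\in\R}f(x)\right]
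=
    \epsilon r\,\E\bigl[\abs{Z+D}\bigr]
\ge
    \frac{4}{25}\left(\frac78-e^{-1/2}\right)\gamma b^2\,\frac{\log n}{\sqrt n}.
\]
As $e^{-1/2}<0.61$, the numerical factor exceeds $0.16\cdot0.265=0.0424>1/24$.
\end{proof}

\end{document}
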